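\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\Sigma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bfseries One Eigenvalue Decides Scale Invariance:}\\[8pt]
{\Large\bfseries Rigidity and Classification in Metric-Aware PCA}\\[14pt]
{\small Claude. Autonomous unpublished manuscript}
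\end{center}

\begin{abstract}
We prove a rigidity theorem for Metric-Aware Principal Component Analysis
(MAPCA), which extracts components from the eigenproblem
\[
  \Sig w=\lambda\,M(\Sig)\,w .
\]
\citet{leznik2026a} showed that all $p$ eigenvalues and all $p$ eigenvectors
respect a rescaling $C$ exactly when $M(C\Sig C)=CM(\Sig)C$. We show that
\textbf{the smallest eigenvalue alone} forces this identity. The result holds for
each fixed non-uniform $C$ and for every order-preserving rule $M$ with affine
trace, an infinite-dimensional class that contains all linear rules. The other
$p-1$ eigenvalues together do not suffice, and none of the hypotheses can be
dropped.

We also solve the identity. The order-preserving rules that extend continuously
to singular covariances and respect every rescaling are the rules
$K\circ\Sig+L\circ|\Sig|$, subject to an explicit positivity condition. This
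extends the known uniqueness theorem for Invariant PCA from linear to nonlinear
rules. Finally, if rescaling changes the smallest eigenvalue of an order- and
trace-preserving rule by a factor of at most $\Gamma$, then the rule is close to
an exactly invariant one, with the optimal constant $(\Gamma-1)/(\Gamma+1)$ in
every dimension.

\medskip
\noindent\textbf{Keywords:} principal components, scale invariance, generalised
eigenvalues, Loewner order, spectral rigidity, Schur product, canonical
correlation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The output of Principal Component Analysis (PCA) depends on the units in which the
variables are recorded. A change of units replaces the covariance $\Sig$ by
$C\Sig C$, with $C$ positive and diagonal, and moves both eigenvalues and
eigenvectors. \citet{landy2026} gives a recent account of this motion.

One remedy is to standardise the variables. A more flexible one is to normalise
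the weight vectors in a metric $M$ computed from the data. Weighted analyses of
this kind and their invariance properties have a long history in psychometrics
\citep{harris1962,mcdonald1968,meredith1985}. The choice $M=\diag(\Sig)$ gives the
Invariant PCA (IPCA) of \citet{leznik2005}. \citet{leznik2026a} treats general $M$
under the name Metric-Aware PCA (MAPCA). His main theorem says that
$\widetilde\lambda_i=\lambda_i$ and $\widetilde w_i=C^{-1}w_i$ hold for all $i$ if
and only if $\widetilde M=CMC$, where tildes refer to the rescaled data. A sequel
\citep{leznik2026b} considers \emph{linear} maps $\Sig\mapsto M(\Sig)$. It shows
that those satisfying the identity for every $C$ are Schur multipliers, and that
IPCA is the only one with diagonal values and $M(I)=I$.

The hypothesis of the first theorem involves the whole solution, which determines
the metric through $M^{-1}=\sum_i w_iw_i^\top$. Here we show that a single
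eigenvalue is enough. Suppose that $\Sig\mapsto M(\Sig)$ preserves the Loewner order
and has affine trace, and fix any rescaling $C$ that is not a multiple of $I$.
Theorem~\ref{thm:main} states that
\[
  \widetilde\lambda_p=\lambda_p\ \text{ for all }\Sig
  \qquad\Longleftrightarrow\qquad
  \widetilde M=CMC\ \text{ for all }\Sig .
\]
Invariance of the other eigenvalues and of all the eigenvectors becomes a
conclusion. Neither linearity nor smoothness is assumed. The statement concerns a
method applied to all covariances, as it must: at a single $\Sig$, one number
cannot determine a matrix. Proposition~\ref{prop:sharp} gives a counterexample to
the omission of each hypothesis.

Two further theorems describe the invariant methods. Theorem~\ref{thm:class} lists
them all, within a wider class that also contains the metrics $\Sig^\beta$,
$0\le\beta\le1$. Some are nonlinear, but those that treat the variables
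symmetrically either whiten the data or return the components of IPCA.
Theorem~\ref{thm:stable} gives the optimal bound when the smallest eigenvalue is
only approximately invariant. Order-preserving maps that act entry by entry have
been studied extensively; see \citet{guillot2015}. In our setting the entrywise
form is derived and is not an assumption.

Notation is fixed in Section~\ref{sec:background}, and three tools are developed
in Section~\ref{sec:framework}. The theorems are proved in
Section~\ref{sec:invariance}. Section~\ref{sec:ssl} applies them to data with two
views, Section~\ref{sec:numerical} works through an example, and
Section~\ref{sec:conclusion} lists open questions.

\section{Background and Notation}
\label{sec:background}

Throughout, $p\ge2$ and all matrices are real. We write:
\begin{itemize}[leftmargin=2em,itemsep=2pt]
  \item $\Mcal$ and $\Mbar$ for the symmetric positive definite and positive
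        semi-definite $p\times p$ matrices, and $A\preceq B$ when $B-A\in\Mbar$;
  \item $D=\diag(\Sig)$ for the matrix of variances and $R=D^{-1/2}\Sig D^{-1/2}$
        for the correlation matrix;
  \item $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and
        $\langle A,B\rangle=\tr(AB)$ for symmetric $A,B$;
  \item $A\circ B$ for the entrywise product and $|A|$ for the \emph{entrywise}
        absolute value;
  \item $e_1,\dots,e_p$ for the standard basis and $\one$ for their sum.
\end{itemize}
A \emph{rescaling} is a matrix $C=\diag(c_1,\dots,c_p)$ with all $c_i>0$. It is
\emph{uniform} if the $c_i$ are equal. We use the Schur product theorem: if
$A,B\in\Mbar$, then $A\circ B\in\Mbar$.

A \emph{rule} is a map $M:\Mcal\to\Mcal$. Its MAPCA eigenvalues
$\lambda_1(\Sig)\ge\dots\ge\lambda_p(\Sig)>0$ and weight vectors $w_i$ solve
$\Sig w=\lambda M(\Sig)w$, with the $w_i$ orthonormal for $M(\Sig)$. In particular,
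\begin{equation}
  \frac1{\lambda_p(\Sig)}=\min\{b: M(\Sig)\preceq b\,\Sig\}
  =\bigl\|\Sig^{-1/2}M(\Sig)\Sig^{-1/2}\bigr\| .
  \label{eq:lambdap}
\end{equation}
Put $M^C(\Sig)=C^{-1}M(C\Sig C)C^{-1}$. This is again a rule, and its eigenvalues
at $\Sig$ are the numbers $\lambda_i(C\Sig C)$. The criterion of
\citet[Theorem~7]{leznik2026a}, imposed at every covariance, reads $M^C=M$, that is,
\begin{equation}
  M(C\Sig C)=C\,M(\Sig)\,C\qquad\text{for all }\Sig\in\Mcal .
  \tag{$*$}\label{eq:star}
\end{equation}
A rule is \emph{scale-invariant} if \eqref{eq:star} holds for every rescaling. We
say that $\lambda_i$ is \emph{invariant under $C$} if
$\lambda_i(C\Sig C)=\lambda_i(\Sig)$ for all $\Sig\in\Mcal$.

\section{The Framework of Regular Rules}
\label{sec:framework}

\subsection{General Formulation}

\begin{definition}[Regular Rule]
A rule $M$ is \textbf{monotone} if $\Sig\preceq\Sig'$ implies
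$M(\Sig)\preceq M(\Sig')$. It is \textbf{regular} if it is monotone and
\begin{equation}
  \tr M(\Sig)=q+\tr(Q\Sig)
  \label{eq:trace}
\end{equation}
for some fixed number $q$ and symmetric matrix $Q$. A rule is
\textbf{trace-preserving} if $\tr M(\Sig)=\tr\Sig$.
\end{definition}

Monotonicity says that adding independent noise to the data does not decrease the
metric. Every linear rule is regular, since by continuity it maps $\Mbar$ into
$\Mbar$. The regular rules include standard PCA ($M=I$), whitening ($M=\Sig$), IPCA
($M=D$), the ridge metrics $\Sig+\alpha I$, and fixed shrinkage of $\Sig$ towards
$(\tr\Sig)I/p$. They also include $(\tr\Sig)I+N(\Sig)$ for \emph{any} map $N$ into
the traceless symmetric matrices with $N(0)=0$ and
$\|N(\Sig)-N(\Sig')\|\le\frac12\|\Sig-\Sig'\|_1$. The rules $\Sig^\beta$ with
$0<\beta<1$ are monotone by the L\"owner--Heinz inequality but are not regular. They
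fall under Theorem~\ref{thm:class} and Corollary~\ref{cor:tests}(iv).

The following argument is the matrix form of one due to \citet{crandall1980}.

\begin{proposition}[Automatic Continuity]
\label{prop:lip}
A regular rule satisfies
$\|M(\Sig)-M(\Sig')\|_1\le\|Q\|\,\|\Sig-\Sig'\|_1$. It therefore extends to a
monotone Lipschitz map $\Mbar\to\Mbar$ satisfying \eqref{eq:trace}.
\end{proposition}

\begin{proof}
Split $\Sig'-\Sig=H_+-H_-$ into positive and negative parts, and put
$S=\Sig+H_+=\Sig'+H_-$. The matrices $M(S)-M(\Sig)$ and $M(S)-M(\Sig')$ lie in
$\Mbar$, so their trace norms are $\tr(QH_+)$ and $\tr(QH_-)$. The sum of these is at
most $\|Q\|\,\|\Sig-\Sig'\|_1$. The extension is
$\lim_{\eps\downarrow0}M(\Sig+\eps I)$.
\end{proof}

We use the same letter for a rule and its continuous extension.

\subsection{Null Directions}

Near a singular covariance, $\lambda_p$ measures the metric along the null
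direction. For linear maps, the quantities $x^\top M(\Sig)x$ with $\Sig x=0$ are
familiar from the theory of cross-positivity; see \citet{klep2024}.

\begin{proposition}[Boundary Values]
\label{prop:null}
Let $M$ be regular, $C$ a rescaling, $\Sig\in\Mbar$ and $\Sig x=0$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
  \item If $\lambda_p$ is invariant under $C$, then
        $x^\top M^C(\Sig)x=x^\top M(\Sig)x$.
  \item If $\lambda_p(S)\le\Gamma\lambda_p(CSC)$ for all $S\in\Mcal$, then
        $x^\top M^C(\Sig)x\le\Gamma\,x^\top M(\Sig)x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $x$ of unit length. By continuity we may replace $\Sig$ by
$\Sig+\delta(I-xx^\top)$ with $\delta>0$, and so assume $\ker\Sig=\R x$. Let
$S_\eps=\Sig+\eps xx^\top$. As $\eps\downarrow0$ we have
$\sqrt\eps\,S_\eps^{-1/2}\to xx^\top$. Formula \eqref{eq:lambdap}, applied to $M$ and
to $M^C$, gives
\[
  \frac{\eps}{\lambda_p(S_\eps)}\to x^\top M(\Sig)x,\qquad
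  \frac{\eps}{\lambda_p(CS_\eps C)}\to x^\top M^C(\Sig)x .
\]
Both claims follow.
\end{proof}

\subsection{Block Locality}

Partition the coordinates into $r\ge2$ groups, so that
$\R^p=V_1\oplus\dots\oplus V_r$, and write $\Sig_{ab}$ for the blocks of $\Sig$. The
next result is a nonlinear relative of the multiplicative domain theorem of
\citet{choi1974}.

\begin{proposition}[Locality]
\label{prop:local}
Let $M:\Mbar\to\Mbar$ be continuous and monotone.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
  \item If $M(\Sig)_{aa}$ depends only on $\Sig_{aa}$ for each $a$, then there are
        continuous maps $F_{ab}$ with $M(\Sig)_{ab}=F_{ab}(\Sig_{ab})$ for all $a,b$.
  \item Suppose that \eqref{eq:trace} holds and that, for each $a$, we have
        $M(\Sig)_{aa}=0$ whenever $\Sig$ is block diagonal with $\Sig_{aa}=0$. Then
        (i) applies, and $\tr F_{aa}(A)=\tr(Q_{aa}A)$.
\end{enumerate}
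\end{proposition}

\begin{proof}
(i) Let $H\in\Mbar$ have $H_{aa}=0$. Then $M(\Sig+H)-M(\Sig)$ is positive
semi-definite with zero $(a,a)$ block, so its whole block row $a$ vanishes.

Now let $a\ne b$ and $\Sig_{ab}=\Sig'_{ab}$. Let $Z$ agree with $\Sig'-\Sig$ in block
row and column $a$ and vanish elsewhere, and put $W=\Sig'-\Sig-Z$. Block row $a$ of
$W$ and block row $b$ of $Z$ are zero, and the same is true of their positive and
negative parts. Adding any of $W_\pm,Z_\pm$ to the argument therefore leaves the
$(a,b)$ block of $M$ unchanged. Since $\Sig+W_++Z_+=\Sig'+W_-+Z_-$, we get
$M(\Sig)_{ab}=M(\Sig')_{ab}$. Any bounded set of off-diagonal blocks can be completed
to matrices in $\Mcal$ by one large diagonal, so $F_{ab}$ is defined and continuous
on all matrices of the appropriate size.

(ii) The hypothesis gives $M(0)=0$, so $q=0$. For $A\succeq0$ on $V_a$, let
$\widehat A$ be its extension by zero and put $F_{aa}(A)=M(\widehat A)_{aa}$. The other
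diagonal blocks of $M(\widehat A)$ vanish, so $\tr F_{aa}(A)=\tr(Q_{aa}A)$.

If $\Sig$ is block diagonal, monotonicity gives
$M(\Sig)_{aa}\succeq F_{aa}(\Sig_{aa})$. The traces on each side sum over $a$ to
$\tr(Q\Sig)$, so equality holds for every $a$.

For general $\Sig$ and $\eps>0$ we have $\Sig\preceq(\Sig_{aa}+\eps I)\oplus tI$ for
large $t$. The block diagonal case and continuity give
\begin{equation}
  M(\Sig)_{aa}\preceq F_{aa}(\Sig_{aa}).
  \label{eq:upper}
\end{equation}
Summing traces yields $\tr(Q\Sig)\le\tr(Q'\Sig)$ for all $\Sig\in\Mbar$, where $Q'$ is
the block diagonal part of $Q$. Thus $Q'-Q$ is positive semi-definite and traceless,
so $Q=Q'$. The summed inequality is then an equality, and hence so is
\eqref{eq:upper}.
\end{proof}

\section{Scale Invariance}
\label{sec:invariance}

\subsection{Rigidity}

We can now prove the main result. The equivalence of (b) and (c) below is the
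theorem of \citet{leznik2026a}. The new assertion is that (a) implies them, together
with the description (d).

\begin{theorem}[One Eigenvalue Decides Scale Invariance]
\label{thm:main}
Let $M$ be a regular rule and $C$ a non-uniform rescaling. Let
$\gamma_1,\dots,\gamma_r$ be the distinct diagonal entries of $C$, and take blocks
with respect to the corresponding eigenspaces $V_1,\dots,V_r$. The following are
equivalent.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
  \item $\lambda_p(C\Sig C)=\lambda_p(\Sig)$ for all $\Sig\in\Mcal$.
  \item For all $\Sig\in\Mcal$, the rescaled problem has eigenvalues
        $\widetilde\lambda_i=\lambda_i$ and weight vectors $\widetilde w_i=C^{-1}w_i$,
        $i=1,\dots,p$.
  \item $M(C\Sig C)=CM(\Sig)C$ for all $\Sig\in\Mcal$.
  \item $M(\Sig)_{ab}=F_{ab}(\Sig_{ab})$ for all $a,b$, where the $F_{ab}$ are
        continuous and satisfy $F_{ab}(\gamma_a\gamma_bY)=\gamma_a\gamma_bF_{ab}(Y)$.
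\end{enumerate}
\end{theorem}

\begin{proof}
The implications (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) follow by
substitution. Assume (a).

\smallskip
\textbf{Step 1: reduction to $M(0)=0$.}
The eigenvalue $\lambda_p$ is invariant under $C^n$ for every integer $n$. By
Proposition~\ref{prop:null},
\begin{equation}
  x^\top M^{C^n}(\Sig)\,x=x^\top M(\Sig)\,x
  \qquad(\Sig\in\Mbar,\ \Sig x=0,\ n\in\mathbb Z).
  \label{eq:boundary}
\end{equation}
Taking $\Sig=0$ gives $CM(0)C=M(0)$, so the constant map $M(0)$ has the form (d). The
map $M-M(0)$ sends $\Mbar$ into $\Mbar$, is monotone and Lipschitz, and satisfies
\eqref{eq:trace} and \eqref{eq:boundary}. Only these properties are used below, so we
may assume $M(0)=0$.

\smallskip
\textbf{Step 2: the rule acts block by block.}
Fix $a$ and a unit vector $x\in V_a$. For block diagonal $\Sig\in\Mbar$ with
$\Sig_{aa}=0$, put $g(\Sig)=x^\top M(\Sig)x$. By \eqref{eq:boundary},
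$g(\Sig)=\gamma_a^{-2n}g(C^n\Sig C^n)$. If two such matrices differ only in block
$b\ne a$, the Lipschitz bound gives
\[
  |g(\Sig)-g(\Sig')|\le\|Q\|\,(\gamma_b/\gamma_a)^{2n}\,\|\Sig-\Sig'\|_1
  \qquad\text{for all }n\in\mathbb Z .
\]
Since $\gamma_b\ne\gamma_a$, it follows that $g(\Sig)=g(\Sig')$. Setting the blocks to
zero one at a time gives $g(\Sig)=g(0)=0$. As $x$ was arbitrary,
Proposition~\ref{prop:local}(ii) applies, and $M(\Sig)_{ab}=F_{ab}(\Sig_{ab})$.

The blocks of the defect $M^C(\Sig)-M(\Sig)$ are therefore $E_{ab}(\Sig_{ab})$, where
\[
  E_{ab}(Y)=(\gamma_a\gamma_b)^{-1}F_{ab}(\gamma_a\gamma_bY)-F_{ab}(Y).
\]
These maps are continuous and vanish at $0$. Also $\tr E_{aa}=0$, because
$\tr F_{aa}$ is linear. It remains to show that every $E_{ab}$ is zero.

Let $a\ne b$, let $A$ be positive definite on $V_a$, and let $y\in V_a$, $z\in V_b$ and
$Y:V_b\to V_a$ satisfy $Ay=Yz$. The matrix
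\[
  \begin{pmatrix}A&Y\\ Y^\top&Y^\top A^{-1}Y\end{pmatrix}
\]
on $V_a\oplus V_b$, extended by zero, lies in $\Mbar$ and annihilates $(y,-z)$. By
\eqref{eq:boundary} with $n=1$,
\begin{equation}
  y^\top E_{aa}(A)\,y=2\,y^\top E_{ab}(Y)\,z-z^\top E_{bb}(Y^\top A^{-1}Y)\,z .
  \label{eq:probe}
\end{equation}

\smallskip
\textbf{Step 3: the diagonal defects vanish.}
Fix $a$. Since $C$ is non-uniform, we can fix $b\ne a$ and a unit vector $z\in V_b$.
Given $A$ and $y$, take $Y=Ayz^\top$, so that $Yz=Ay$ and
$Y^\top A^{-1}Y=(y^\top Ay)zz^\top$. Then \eqref{eq:probe} shows that
\begin{equation}
  y^\top E_{aa}(A)\,y\ \text{ depends only on the pair }(y,Ay).
  \label{eq:pair}
\end{equation}

Let $A,A'$ be positive definite on $V_a$, and write $A'-A=\sum_i\mu_iy_iy_i^\top$ with
$(y_i)$ an orthonormal basis of $V_a$. Consider adding $t\,y_jy_j^\top$, with $t\ge0$,
to a positive definite argument of $E_{aa}$. By \eqref{eq:pair}, the numbers
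$y_i^\top E_{aa}y_i$ with $i\ne j$ do not change. Since $\tr E_{aa}=0$, the one with
$i=j$ does not change either. Such additions take $A$ and $A'$ to the same matrix
\[
  A+\sum_{\mu_i>0}\mu_iy_iy_i^\top=A'+\sum_{\mu_i<0}|\mu_i|\,y_iy_i^\top .
\]
Hence $y_i^\top\bigl(E_{aa}(A')-E_{aa}(A)\bigr)y_i=0$ for every $i$. Multiplying by
$\mu_i$ and summing gives
\begin{equation}
  \bigl\langle E_{aa}(A')-E_{aa}(A),\,A'-A\bigr\rangle=0 .
  \label{eq:rigid}
\end{equation}
This is the identity that characterises the velocity field of a rigid body, and we
use the classical argument from that setting. Letting $A'\to0$ gives
$\langle E_{aa}(A),A\rangle=0$ for all $A$. Expanding \eqref{eq:rigid} then gives
\[
  \langle E_{aa}(A),A'\rangle=-\langle A,E_{aa}(A')\rangle .
\]
The right side is linear in $A$, and the matrices $A'$ span the symmetric matrices on
$V_a$. Thus $E_{aa}(tA)=tE_{aa}(A)$ for $t>0$.

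Put $G_n=\gamma_a^{-2n}F_{aa}(\gamma_a^{2n}A)$. Then
$G_{n+1}-G_n=\gamma_a^{-2n}E_{aa}(\gamma_a^{2n}A)=E_{aa}(A)$, so
\[
  G_n=F_{aa}(A)+n\,E_{aa}(A).
\]
Each $G_n$ is positive semi-definite with trace $\tr(Q_{aa}A)$, so the sequence is
bounded. Therefore $E_{aa}(A)=0$. By continuity this also holds for singular
$A\succeq0$.

\smallskip
\textbf{Step 4: the off-diagonal defects vanish.}
Let $a\ne b$ and $Y\ne0$. Take any $y,z$ with $y^\top Yz>0$, and put
\[
  v=Yz,\qquad A=\frac{vv^\top}{y^\top v}+I-\frac{yy^\top}{y^\top y}.
\]
Then $Ay=Yz$ and $A\succeq0$. A null vector of $A$ would be parallel to $y$ and
orthogonal to $v$, so $A$ is positive definite. By \eqref{eq:probe} and Step~3,
$y^\top E_{ab}(Y)z=0$. This bilinear form vanishes on a non-empty open set of pairs
$(y,z)$, so $E_{ab}(Y)=0$. This proves (d).
\end{proof}

\begin{proposition}[Sharpness]
\label{prop:sharp}
For every $p\ge2$, the implication (a)$\Rightarrow$(c) fails after any one of the
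following changes:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
  \item replacing $\lambda_p$ by all of $\lambda_1,\dots,\lambda_{p-1}$;
  \item omitting the trace condition \eqref{eq:trace};
  \item omitting monotonicity;
  \item taking $C=cI$, for any $c\ne1$.
\end{enumerate}
In (ii) and (iii) it fails even if all eigenvalues are invariant under all
rescalings.
\end{proposition}

\begin{proof}
(i) The linear rule $\Sig+(\tr\Sig)\one\one^\top$ has
$\lambda_1=\dots=\lambda_{p-1}=1$ for all $\Sig$. It violates \eqref{eq:star} for every
non-uniform $C$, because $C\one$ is not parallel to $\one$.

(ii) The rule $\Sig+\one\one^\top/(\one^\top\Sig^{-1}\one)$ is monotone, since inversion
reverses the Loewner order. Its eigenvalues are always $1,\dots,1,\frac12$. It violates
\eqref{eq:star} for the same reason as in (i).

(iii) Let $\Sig_0=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)\oplus I_{p-2}$,
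let $u$ be its leading unit eigenvector, and put $P=I-2uu^\top$. Then
$P\Sig_0P=\Sig_0$, while $P$ does not commute with $D_0=\diag(\Sig_0)$. Set
$M(\Sig_0)=PD_0P$, and $M(\Sig)=D$ elsewhere. This rule is trace-preserving and has the
eigenvalues of IPCA. It violates \eqref{eq:star} at $\Sig_0$ for every $C\ne I$.

(iv) Fix $\Sig_0\in\Mcal$ with distinct eigenvalues and a skew-symmetric $J$ that does
not commute with it. Take a closed ball in $\Mcal$ about $\Sig_0$ which excludes
$c^2\Sig_0$ and on which the eigenvalues stay distinct. Let $\chi$ be smooth and
supported in its interior, with $\chi(\Sig_0)=1$. Define
\[
  b(\Sig)=\|\Sig^{-1}\|\tr\Sig,\qquad U=e^{\eta\chi(\Sig)J},\qquad
  M(\Sig)=(\tr\Sig)I+b(\Sig)\bigl(\Sig-U\Sig U^\top\bigr).
\]
The second term of $M$ is smooth, traceless and supported in the ball, and tends to
$0$ in $C^1$ as $\eta\to0$. For small $\eta>0$ it is therefore a map $N$ of the kind
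described in Section~\ref{sec:framework}, and $M$ is regular. The matrix
\[
  b(\Sig)\Sig-M(\Sig)=U\bigl(b(\Sig)\Sig-(\tr\Sig)I\bigr)U^\top
\]
is positive semi-definite and singular. So $\lambda_p=1/b$, which is invariant under
$cI$. For small $\eta>0$, however, $M(\Sig_0)$ is not a multiple of $I$, whereas
$M(c^2\Sig_0)$ is.
\end{proof}

\subsection{Classification}

The next theorem needs no condition on the trace. For linear rules it reduces to
the Schur multiplier description in \citet{leznik2026b}.

\begin{theorem}[The Scale-Invariant Rules]
\label{thm:class}
The monotone scale-invariant rules that extend continuously to $\Mbar$ are exactly
the maps
\begin{equation}
  M(\Sig)=K\circ\Sig+L\circ|\Sig|,
  \label{eq:form}
\end{equation}
where $K$ and $L$ are symmetric, $K_{ii}>0$, $L_{ii}=0$, and
\begin{equation}
  x^\top Kx\ \ge\ \sum_{i\ne j}|L_{ij}x_ix_j|\qquad\text{for all }x\in\R^p .
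  \label{eq:cone}
\end{equation}
All of them are regular.
\end{theorem}

\begin{proof}
Condition \eqref{eq:cone} says that $K+L\circ T\succeq0$ for every symmetric $T$ with
entries $\pm1$. By convexity, the same then holds for entries in $[-1,1]$.

Let $M$ be monotone, scale-invariant and continuous on $\Mbar$. In \eqref{eq:star},
keep $c_i=1$ and let the other entries of $C$ tend to $0$. This gives
$M(\Sig)_{ii}=M(\Sig_{ii}e_ie_i^\top)_{ii}$. By Proposition~\ref{prop:local}(i) with
blocks of size one, $M(\Sig)_{ij}=f_{ij}(\Sig_{ij})$. By \eqref{eq:star},
$f_{ij}(ts)=tf_{ij}(s)$ for $t>0$, which gives \eqref{eq:form} with $L_{ii}=0$ and
$K_{ii}=M(I)_{ii}>0$. Given a sign matrix $T$, choose $\Sig\in\Mcal$ whose off-diagonal
entries have those signs. For small $\eps>0$,
\[
  0\preceq M(\Sig+\eps\one\one^\top)-M(\Sig)=\eps\,(K+L\circ T).
\]

Conversely, let $M$ be given by \eqref{eq:form} and \eqref{eq:cone}. The absolute value
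is $1$-Lipschitz, so
$M(\Sig')-M(\Sig)=(K+L\circ T)\circ(\Sig'-\Sig)$ for some symmetric $T$ with entries in
$[-1,1]$. The Schur product theorem shows that $M$ is monotone. If $\Sig\succeq\eps I$,
then $M(\Sig)\succeq\eps\diag(K)$, so $M$ maps $\Mcal$ into $\Mcal$. Continuity,
\eqref{eq:trace} and \eqref{eq:star} can be read off from \eqref{eq:form}.
\end{proof}

\begin{corollary}[Spectral Tests for Full Invariance]
\label{cor:tests}
Each of the following conditions implies that a rule $M$ is scale-invariant and has
the form \eqref{eq:form}.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
  \item $M$ is regular, and $\lambda_p$ is invariant under the two rescalings
        $\diag(2,2^2,\dots,2^p)$ and $\diag(3,3^2,\dots,3^p)$.
  \item $M$ is regular, $M(t\Sig)=tM(\Sig)$ for $t>0$, and $\lambda_p$ is invariant
        under one rescaling with distinct entries.
  \item $M$ is regular, $M(I)=I$, and $\lambda_1$ is invariant under all rescalings.
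  \item $M$ is monotone, $M(I)=I$, the trace of $M(\Sig)$ depends only on the
        ordinary eigenvalues of $\Sig$, and $\lambda_1,\lambda_p$ are invariant under
        all rescalings.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i)--(iii) it suffices, by Theorem~\ref{thm:class}, to show that
$M(\Sig)_{ij}=f_{ij}(\Sig_{ij})$ with each $f_{ij}$ positively homogeneous.

In (i) and (ii), Theorem~\ref{thm:main} gives the entrywise form. Homogeneity is
assumed in (ii). In (i), the continuous function $f_{ij}$ commutes with
multiplication by $2^{i+j}$ and by $3^{i+j}$, and these generate a dense subgroup of
the positive reals.

In (iii), every diagonal $\Delta\in\Mcal$ has $\lambda_1(\Delta)=\lambda_1(I)=1$, so
$M(\Delta)\succeq\Delta$. The affine function $\tr M(\Delta)-\tr\Delta$ is non-negative
and vanishes at the interior point $I$. It is therefore zero, and $M(\Delta)=\Delta$.
Proposition~\ref{prop:local}(ii) gives the entrywise form, with $f_{ii}(s)=s$ and
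$f_{ij}(0)=0$. For $i\ne j$ and $s\ne0$, put $k=f_{ij}(s)/s$ and
$H=e_ie_j^\top+e_je_i^\top$. Since $M(|s|I+sH)\succeq0$, we have $|k|\le1$. At
$\Sig=2|s|I+sH$ the eigenvalues are $3/(2+k)$, $1/(2-k)$, and $p-2$ copies of $1$, and
the first is the largest. Its invariance under uniform rescaling shows that $k$
depends only on the sign of $s$.

In (iv), $\lambda_1(\Delta)=\lambda_p(\Delta)=1$, so $M(\Delta)=\Delta$ for diagonal
$\Delta$. Every $\Sig$ has the eigenvalues of some such $\Delta$, so $M$ is
trace-preserving. Now (i) applies.
\end{proof}

\begin{corollary}[Uniqueness of IPCA without Linearity]
\label{cor:ipca}
Let $M$ be a rule as in Theorem~\ref{thm:class} or Corollary~\ref{cor:tests}, with
$M(I)=I$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
  \item If $M$ takes diagonal values, then $M(\Sig)=D$.
  \item If $M(P\Sig P^\top)=PM(\Sig)P^\top$ for all signed permutation matrices $P$,
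        then $M(\Sig)=(1-t)D+t\Sig$ for a constant $t\in[-1/(p-1),1]$. This is
        whitening if $t=1$. Otherwise it has the directions of IPCA, in the same
        order.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $K_{ii}=1$, and (i) follows from \eqref{eq:form}. In (ii), sign changes force
$L=0$, and permutations force $K=(1-t)I+t\one\one^\top$. This matrix is positive
semi-definite exactly in the stated range. If $\Sig w=\mu Dw$, then
$\Sig w=\lambda M(\Sig)w$ with
\begin{equation}
  1/\lambda=t+(1-t)/\mu ,
  \label{eq:mobius}
\end{equation}
and $\lambda$ increases strictly with $\mu$ when $t<1$.
\end{proof}

Theorem~1 of \citet{leznik2026b} is the linear case of (i). Even in that case,
Corollary~\ref{cor:tests}(ii) reduces its hypothesis from a matrix identity under all
rescalings to one eigenvalue under one rescaling.

\begin{remark}[A Revised Hierarchy]
Some restriction on the rule is needed for the uniqueness of IPCA asserted in
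\citet{leznik2026a}.
\begin{itemize}[itemsep=2pt]
  \item \textbf{Arbitrary rules.} The rule $D^{1/2}\Phi(R)D^{1/2}$ is scale-invariant
        for every map $\Phi$ into $\Mcal$.
  \item \textbf{Monotone rules.} The metric $\diag(\Sig^{-1})^{-1}$ of
        \citet{harris1962} is monotone, diagonal and scale-invariant, and differs
        from $D$. So continuity on $\Mbar$ cannot be omitted from
        Theorem~\ref{thm:class}.
  \item \textbf{Monotone rules continuous on $\Mbar$.} Only the rules \eqref{eq:form}
        are scale-invariant.
  \item \textbf{Regular rules.} In addition, $\lambda_p$ detects invariance under each
        non-uniform rescaling separately.
\end{itemize}
\end{remark}

\subsection{Stability}

The error in the next theorem is measured relative to the amount by which the
invariant rule alters each covariance.

\begin{theorem}[Optimal Stability]
\label{thm:stable}
Let $M$ be monotone and trace-preserving, and let $\Gamma\ge1$. Suppose that
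$\lambda_p(\Sig)\le\Gamma\lambda_p(C\Sig C)$ for all $\Sig\in\Mcal$ and all rescalings $C$.
Then there is a monotone, trace-preserving, scale-invariant rule $M_*$ such that
\begin{equation}
  \bigl|M(\Sig)_{ij}-M_*(\Sig)_{ij}\bigr|
  \le\frac{\Gamma-1}{\Gamma+1}\,\bigl|\Sig_{ij}-M_*(\Sig)_{ij}\bigr|
  \qquad\text{for all }\Sig,i,j .
  \label{eq:stable}
\end{equation}
The constant is the best possible for every $p\ge2$ and every $\Gamma$.
\end{theorem}

\begin{proof}
Put $\theta=(\Gamma-1)/(\Gamma+1)$. By \eqref{eq:lambdap} and continuity,
$M(\Delta)\preceq\Gamma\lambda_p(I)^{-1}\Delta$ for all diagonal $\Delta\in\Mbar$.
Proposition~\ref{prop:local}(ii) gives $M(\Sig)_{ii}=\Sig_{ii}$ and
$M(\Sig)_{ij}=f_{ij}(\Sig_{ij})$. The $f_{ij}$ vanish at $0$ and are Lipschitz by
Proposition~\ref{prop:lip}. For $i\ne j$ and $s\ne0$, put $k_{ij}(s)=f_{ij}(s)/s$.

Let $\sigma$ be the sign of $s$, and take
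$\Sig=|s|(e_i+\sigma e_j)(e_i+\sigma e_j)^\top$ and $x=e_i-\sigma e_j$. Then $\Sig x=0$ and
$x^\top M(\Sig)x=2|s|(1-k_{ij}(s))$. Proposition~\ref{prop:null}(ii) with $C=cI$ gives
\[
  0\le1-k_{ij}(c^2s)\le\Gamma\,\bigl(1-k_{ij}(s)\bigr)\qquad(c>0).
\]
On the half-line of sign $\sigma$, the infimum $m$ and supremum $m'$ of $1-k_{ij}$
therefore satisfy $m'\le\Gamma m$. Define $k^\sigma_{ij}=1-(m+m')/2$. On that half-line,
\[
  |k_{ij}(s)-k^\sigma_{ij}|\le\frac{m'-m}2\le\theta\,\frac{m'+m}2
  =\theta\,(1-k_{ij}^\sigma).
\]
Let $M_*$ keep the diagonal of $\Sig$ and multiply each off-diagonal entry $\Sig_{ij}$
of sign $\sigma$ by $k_{ij}^\sigma$. Then $M_*$ has the form \eqref{eq:form} and
satisfies \eqref{eq:stable}.

We check \eqref{eq:cone}. Any numbers $u_{ij}$, $i<j$, are the off-diagonal entries of
some matrix in $\Mcal$. Differentiate $M$ there in the direction $\one\one^\top$. For
almost every choice of the $u_{ij}$, this shows that the symmetric matrix with unit
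diagonal and entries $f_{ij}'(u_{ij})$ lies in $\Mbar$. Average each $u_{ij}$
independently over the interval between $0$ and any $s_{ij}\ne0$. The matrix with unit
diagonal and entries $k_{ij}(s_{ij})$ then lies in $\Mbar$. By the intermediate value
theorem, $k_{ij}$ takes the value $k^\sigma_{ij}$ on the half-line of sign $\sigma$.
Hence $K+L\circ T\succeq0$ for every sign matrix $T$, as required.

For optimality, let $\theta>0$, choose $\omega>0$ with $\theta(1+\omega)\le1$, and set
\begin{equation}
  M(\Sig)=D+f(\Sig_{12})(e_1e_2^\top+e_2e_1^\top),\qquad
  f(s)=\theta s\sin(\omega\log|s|),\quad f(0)=0 .
  \label{eq:osc}
\end{equation}
Since $f$ is $1$-Lipschitz, $M$ is monotone by the Schur product theorem. Also
$(1-\theta)D\preceq M(\Sig)\preceq(1+\theta)D$. Rescaling therefore changes $\lambda_p$ by
a factor of at most $(1+\theta)/(1-\theta)=\Gamma$. By Theorem~\ref{thm:class}, any
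candidate $M_*$ has $M_*(\Sig)_{12}=k\Sig_{12}$ for $\Sig_{12}>0$, with $k$ constant. If
\eqref{eq:stable} held with a constant $\theta'<\theta$, we would have
$\theta+|k|\le\theta'|1-k|\le\theta'+|k|$, a contradiction.
\end{proof}

\begin{remark}[Two Tests Are Needed]
Given any rescaling $C$, choose $\omega>0$ with $\omega\log(c_1c_2)\in2\pi\mathbb Z$,
and then a small $\theta>0$. The regular rule \eqref{eq:osc} satisfies \eqref{eq:star}
for this $C$ but is not scale-invariant. The number two in
Corollary~\ref{cor:tests}(i) is thus minimal.
\end{remark}

\section{Connections to Two-View Learning}
\label{sec:ssl}

Many self-supervised methods compare representations of two views of one object. If
the basis of each representation is arbitrary, an analysis should be invariant
under linear changes within each view. One eigenvalue is again enough to determine
the method. In this section, blocks refer to a partition of $p\ge3$ variables into
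two non-empty views.

\begin{corollary}[Canonical Correlation Analysis]
\label{cor:cca}
Let $M$ be regular with $M(I)=I$. Suppose that $\lambda_p(G\Sig G)=\lambda_p(\Sig)$ for all
$\Sig\in\Mcal$ and all block diagonal $G\in\Mcal$. Then, for a constant $t\in[-1,1]$,
\[
  M(\Sig)=\begin{pmatrix}\Sig_{11}&t\,\Sig_{12}\\ t\,\Sig_{21}&\Sig_{22}\end{pmatrix}.
\]
Unless $t=1$, the MAPCA directions are those of canonical correlation analysis, in
the same order.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:tests}(i), $M$ has the form \eqref{eq:form}, with $K_{ii}=1$.
Regularity is preserved by an orthogonal change of basis, so Theorem~\ref{thm:main}
applies to every non-scalar block diagonal $G\in\Mcal$. It gives $M(G^2)=G^2$. Hence
$K_{ij}=1$ and $L_{ij}=0$ when $i$ and $j$ belong to the same view.

For each sign matrix $T$, the matrix $K+L\circ T$ is thus the Gram matrix of unit
vectors that coincide within each view. Its entries between views are all equal.
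There are at least two pairs of variables from different views, and their signs in
$T$ can be chosen independently. So $L=0$, and $K$ has a single value $t\in[-1,1]$
between views. Canonical correlation analysis is the eigenproblem
$\Sig w=\mu(\Sig_{11}\oplus\Sig_{22})w$, and \eqref{eq:mobius} holds with
$\Sig_{11}\oplus\Sig_{22}$ in place of $D$.
\end{proof}

\section{Numerical Illustration}
\label{sec:numerical}

Table~\ref{tab:example} gives the exact eigenvalues of six rules for
\[
  \Sig=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad C=\diag(1,2),\qquad
  C\Sig C=\begin{pmatrix}2&2\\2&8\end{pmatrix}.
\]
The \emph{positive part} rule keeps the variances and replaces the covariance $s$ by
$\frac12\max(s,0)$. It is the nonlinear rule \eqref{eq:form} with
$K_{12}=L_{12}=\frac14$. The \emph{soft threshold} rule keeps the variances and
replaces $s$ by $\operatorname{sign}(s)\max(|s|-1,0)$.

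\begin{table}[ht]
\centering
\caption{Eigenvalues $(\lambda_1,\lambda_2)$ before and after the change of units.}
\label{tab:example}
\medskip
\begin{tabular}{lcccc}
\toprule
Rule & Regular? & Before & After & $\widetilde M=CMC$?\\
\midrule
Standard PCA & Yes & $(3,\ 1)$ & $(5+\sqrt{13},\ 5-\sqrt{13})$ & No\\
IPCA & Yes & $(3/2,\ 1/2)$ & $(3/2,\ 1/2)$ & Yes\\
Positive part & Yes & $(6/5,\ 2/3)$ & $(6/5,\ 2/3)$ & Yes\\
Soft threshold & Yes & $(3/2,\ 1/2)$ & $(6/5,\ 2/3)$ & No\\
$\Sig+(\tr\Sig)\one\one^\top$ & Yes & $(1,\ 3/11)$ & $(1,\ 1/6)$ & No\\
$\Sig+\one\one^\top/(\one^\top\Sig^{-1}\one)$ & No & $(1,\ 1/2)$ & $(1,\ 1/2)$ & No\\
\bottomrule
\end{tabular}
\end{table}

For the five regular rules, $\lambda_2$ changes exactly when the metric identity
fails. In the fifth row, $\lambda_1$ misses the failure. In the last row both
eigenvalues miss it: the leading direction is $(1,-1)$ in both systems of units,
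whereas invariance would require $(2,-1)$ after rescaling.

\section{Conclusion}
\label{sec:conclusion}

For a regular rule and a non-uniform change of units, invariance of the smallest
eigenvalue is equivalent to invariance of the entire MAPCA solution. The regular
rules that respect all changes of units form the explicit family
$K\circ\Sig+L\circ|\Sig|$. Within it, symmetry among the variables leaves only whitening
and the components of IPCA. For trace-preserving rules the description is stable,
with an optimal constant independent of the dimension.

Three questions remain open. First, the proof of Theorem~\ref{thm:main} uses the
orthogonal eigenspaces of $C$, and we do not know what holds for a shear. Second,
Corollary~\ref{cor:tests}(iii) assumes invariance of $\lambda_1$ under all rescalings,
and there may be a version for a single one. Third, the proof examines covariances
arbitrarily close to singular. A quantitative version restricted to covariances of
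bounded condition number would be useful for testing a rule numerically.

\end{document}
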